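\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\setc}{{\mathsf{c}}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\F}{\mathrm{F1}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof for Local Graph Clustering with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy node labels can help a local diffusion find a hidden cluster. Back de Luca, Fountoulakis and Yang made this precise in a random graph model: they bounded the F1 score of flow diffusion after all edges between differently labeled nodes are removed, and gave a condition under which the removal improves the score. We give a short proof of their theorem. It rests on one observation, proved in a few lines by the minimum principle: if two steps of a random walk leave more than one unit of mass on every node of a set, then flow diffusion covers that set. The only probability needed is the Chernoff bound for three binomial variables. We obtain the non-asymptotic theorem with its original hypotheses and constants, and with a smaller failure probability. Two details of the printed statements need correction, as we show by counterexamples.
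\end{abstract}

\section{Introduction}

A local clustering algorithm starts at a seed node and looks for a cluster around it while reading only a small part of the graph~\cite{SH13,ACL06}. Flow diffusion~\cite{FWY20} does so by placing mass on the seed, letting it spread until no node holds more than its capacity, and returning the nodes that overflowed. It performs poorly when the target has many outgoing edges, because much of the mass escapes along them. Back de Luca, Fountoulakis and Yang~\cite{BFY24} proposed to block this escape with noisy labels. The analysis of their method comes down to the following question.

\medskip
\noindent{\bf\em Covering by Flow Diffusion:} {\em Given a well-connected set of nodes and a seed inside it, how much source mass forces the output to contain the whole set, whatever the rest of the graph looks like?}
\medskip

Each output node absorbs one unit of mass, so an answer also bounds the number of false positives. Our contributions are:
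\begin{enumerate}[leftmargin=5mm]
\item We show that mass $D^2/c$ suffices if degrees in the set are at most $D$ and any two of its nodes have more than $c$ common neighbors in it (Proposition~\ref{prop:cover}). The proof is deterministic and applies the minimum principle to one explicit vector.
\item We deduce the main theorem of~\cite{BFY24} in its formal version, with all constants (Theorem~\ref{thm:formal}). The entire proof is in Section~\ref{sec:proofs}.
\item We correct two details of the statements in~\cite{BFY24}. The strict improvement can become a tie when the F1 bound is below the score of the empty set, and the simplified version misses a factor of $2$ that is present in the formal version. Appendix~\ref{sec:examples} shows that both corrections are necessary.
\end{enumerate}

\subsection{Related work}

Statistical analysis under the local random model begins with~\cite{HFM21}, which treats $\ell_1$-regularized PageRank. For flow diffusion, the closest results are~\cite[Theorem~3.5]{YF23} and~\cite[Proposition~A.3]{BFY24}, and the second adapts the proof of the first. That proof supposes that a node is missed and distinguishes whether it is adjacent to the seed. It then selects the in-cluster neighbor of the seed with the smallest potential, and passes estimates from the missed node to that neighbor and on to the seed. A separate lemma counts short paths by two rounds of concentration and another case distinction. Our argument needs none of these steps. We do keep from~\cite{BFY24} the use of degrees and two-edge paths, the counting of false positives by mass, and the short argument for the original graph (Proposition~\ref{prop:spill}).

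We know of no other proof of the theorem. More recent guarantees concern different settings: boundary edges have vanishing weight in~\cite{Zhou26}, and~\cite{SGP26} replaces the quadratic cost by an $\ell_1$ cost.

The tool we use is classical. Flow diffusion with unit capacities is the divisible sandpile of Levine and Peres, for which comparison with an explicit function, through the minimum principle or the least action principle, is a standard technique~\cite{LP09,LP17}. Similar comparisons appear in work on regularized PageRank, for example~\cite[Lemma~24]{BZhou26}. A uniform lower bound on a power of a transition matrix is Doeblin's condition from Markov chain theory. What we add is the choice of a comparison vector that gives the guarantee of~\cite{BFY24} at once.

\section{Notations and background}\label{sec:background}

Graphs are simple and undirected, on a set $V$ of $n$ nodes. We write $i\sim j$ for adjacency, $L$ for the Laplacian, $\one$ for the all-ones vector and $\triangle$ for symmetric difference. Inequalities between vectors, strict or not, hold in every coordinate.

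Fix a seed $s$ and a source mass $\theta\ge0$. Let $\Delta$ equal $\theta$ at $s$ and $0$ elsewhere. The $\ell_2$-norm flow diffusion with unit capacities solves\footnote{The factor $1/2$ is absent from the objective in~\cite{BFY24}. This rescales $x$ and does not change its support.}
\begin{equation}\label{eq:dual}
 \min_{x\ge0}\ \tfrac12x^TLx+x^T(\one-\Delta),
\end{equation}
and its \emph{output} is $\supp(x)=\{i:x_i>0\}$. The first-order optimality conditions read
\begin{equation}\label{eq:kkt}
 \Delta_i+\sum_{j\sim i}(x_j-x_i)\le1\quad\text{for all $i$, with equality if $x_i>0$.}
\end{equation}
The left side is the mass held by node $i$. These masses sum to $\theta$, equal $1$ on the support, and are nonnegative off it. Hence
\begin{equation}\label{eq:size}
 |\supp(x)|\le\theta.
\end{equation}

If the component of $s$ has $h$ nodes, then~\eqref{eq:dual} has a minimizer exactly when $\theta\le h$. For $\theta=h$, adding a constant to $x$ on the component does not change the objective, and we take a minimizer that is positive there. A source mass above $h$ is understood to be lowered to $h$. Thus for $\theta\ge h$ the output is the whole component.

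\section{Two random walk steps explain the benefit of labels}\label{sec:main}

Let $K\subset V$ be the target cluster, with $k=|K|$ and $K^\setc=V\setminus K$. Noisy binary labels split $V$ into $\tilde Y_0$ and $\tilde Y_1$. Their accuracies are
\[
 a_1:=|K\cap\tilde Y_1|/k,\qquad a_0:=|K^\setc\cap\tilde Y_0|/(n-k).
\]

\begin{assumption}[\cite{BFY24}]
Both $a_0$ and $a_1$ are at least $1/2$.
\end{assumption}

Given a graph $G$, let $G^w$ be obtained by deleting (giving weight zero to) the edges between $\tilde Y_0$ and $\tilde Y_1$. We write $C^*(\theta)$ and $C^\dagger(\theta)$ for the outputs over $G$ and $G^w$. Accuracy is measured by the score defined in~\cite{BFY24},
\begin{equation}\label{eq:f1}
 \F(C):=\frac{k}{k+|C\triangle K|/2}.
\end{equation}
This has $k$ where the usual F1 score has $|C\cap K|$. In particular, the empty set scores $2/3$.

Here is the idea of the proof. Let $K':=K\cap\tilde Y_1$, and suppose its nodes have degree at most $D$ in $G^w$. Let the seed send a $1/D$ share of its mass along each edge inside $K'$, let each recipient do the same, and discard whatever was not sent. A node that has more than $c$ common neighbors with the seed in $K'$ now holds more than $c\theta/D^2$. For $\theta=D^2/c$, every node of $K'$ is over capacity. The minimum principle transfers this conclusion from the two-step walk to flow diffusion.

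\subsection{The guarantee under a random graph model}

\begin{definition}[Local random model~\cite{HFM21}]
Fix $K$ and the labels. Pairs inside $K$ become edges with probability $p$, and pairs between $K$ and $K^\setc$ with probability $q$, all independently. The graph on $K^\setc$ is arbitrary.
\end{definition}

The expected internal and external degrees of a node of $K$ have ratio $\gamma:=\frac{p(k-1)}{q(n-k)}$. We first state the result for $k\to\infty$. It corresponds to~\cite[Theorem~3.4]{BFY24}, and the passage to the limit is given in Appendix~\ref{sec:limit}.

\begin{theorem}[Simplified version]\label{thm:main}
Let $p=\omega(\sqrt{\log k/k})$ and $q=\omega(\log k/(n-k))$. With probability at least $1-1/k$, there is a source mass $\theta^\dagger$ such that each of the at least $k/2$ seeds $s\in K'$ gives
\begin{equation}\label{eq:simple_bound}
 \F(C^\dagger(\theta^\dagger))\ge\left[1+\frac{1-a_1}{2}+\frac{1-a_0}{\gamma}+\frac{(1-a_0)^2}{2a_1\gamma^2}\right]^{-1}-o(1).
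\end{equation}
If in addition
\begin{equation}\label{eq:simple_cond}
 a_0\ge1-\left(\sqrt{(p/\gamma+2a_1-1)a_1}-a_1\right)\gamma+o(1),
\end{equation}
then $\F(C^\dagger(\theta^\dagger))>\F(C^*(\theta))$ whenever $C^*(\theta)\not\subseteq\{s\}$. This holds for all $\theta\ge0$ if the right side of~\eqref{eq:simple_bound} is at least $2/3$.
\end{theorem}

The statement departs from the printed one in two places. First, the third term in~\eqref{eq:simple_bound} is printed as $(1-a_0)/(2\gamma)$. Expanding the formal bound of~\cite{BFY24} gives $(1-a_0)/\gamma$, and the smaller term is false. Second, the strict comparison is printed with no exception for the outputs $\emptyset$ and $\{s\}$, although the proof there treats only outputs with at least two nodes. We cover these two outputs whenever the F1 bound is at least the score of the empty set. Below that score the comparison can be a tie.

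\section{Formal statement of Theorem~\ref{thm:main} and proofs}\label{sec:proofs}

Let $k\ge3$, $\epsilon_1,\epsilon_2,\epsilon_3>0$ and $0<\delta_1,\delta_2,\delta_3<1$. Write $m:=|K'|=a_1k$ and
\[
 r:=\frac{(1+\delta_1)\big(1+\delta_1+\frac{2}{p(k-1)}\big)}{(1-\delta_1)(1-\delta_2)},\qquad
 r':=\frac{r}{1-\delta_3},\qquad
 \beta:=1+\frac{(1-a_0)(k-1)}{a_1\gamma(k-2)}.
\]

\begin{theorem}[Formal version; {\cite[Theorem~A.1]{BFY24}}]\label{thm:formal}
Assume
\[
 p\ge\max\left(\frac{6+\epsilon_1}{\delta_1^2}\,\frac{\log k}{k-2},\ \frac{\sqrt8+\epsilon_2}{\delta_2\sqrt{1-\delta_1}}\sqrt{\frac{\log k}{k-2}}\right),\qquad
 q\ge\frac{3+\epsilon_3}{\delta_3^2}\,\frac{\log k}{n-k}.
\]
There is a source mass $\theta^\dagger$ such that, with probability at least $1-k^{-\epsilon_1/6}-k^{-\epsilon_2}-k^{-\epsilon_3/3}$, the following hold for all seeds $s\in K'$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=8mm]
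\item $\displaystyle \F(C^\dagger(\theta^\dagger))>\Phi:=\left[1+\frac{a_1}{2}(\beta^2r-1)+\frac{1-a_1}{2}\right]^{-1}$.
\item If
\begin{equation}\label{eq:cond}
 a_0\ge1-\frac{k-2}{k-1}\left(\sqrt{\left(\frac{p/\gamma}{r'}+\frac{2a_1-1}{r}\right)a_1}-a_1\right)\gamma,
\end{equation}
then $\F(C^\dagger(\theta^\dagger))>\F(C^*(\theta))$ whenever $C^*(\theta)\not\subseteq\{s\}$. If also $\Phi\ge2/3$, then
\[
 \F(C^\dagger(\theta^\dagger))>\max_{\theta\ge0}\F(C^*(\theta)).
\]
\end{enumerate}
\end{theorem}

\noindent{\bf Outline:} Proposition~\ref{prop:spill} forces many false positives over $G$, and Proposition~\ref{prop:cover} limits them over $G^w$. Both hold in any graph. We then insert the degree estimates of Lemma~\ref{lem:conc}.

\begin{proposition}\label{prop:spill}
If the output contains a node other than $s$, then it contains every neighbor of $s$.
\end{proposition}

\begin{proof}
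Let $i$ maximize $x_i$ over $V\setminus\{s\}$. Then $x_i>0$, so $\sum_{j\sim i}(x_j-x_i)=1$. Only a term with $j=s$ can be positive, and hence $x_s>1$. A neighbor $v$ of $s$ with $x_v=0$ would hold mass at least $x_s$, contradicting~\eqref{eq:kkt}.
\end{proof}

\begin{proposition}\label{prop:cover}
Let $s\in S\subseteq V$ and $D,c>0$. Suppose that every node of $S$ has degree at most $D$, and that any two nodes of $S$, distinct or not, have more than $c$ common neighbors in $S$. If $\theta\ge D^2/c$, then the output contains $S$.
\end{proposition}

\begin{proof}
The set $S$ lies in the component of $s$, so we may assume $\theta<h$. Restrict all vectors to $S$, and let $A$ be the adjacency matrix of the subgraph induced on $S$. Since $x\ge0$, condition~\eqref{eq:kkt} gives
\begin{equation}\label{eq:super}
 Dx-Ax\ge\Delta-\one.
\end{equation}
The matrix $P:=A/D$ is nonnegative with row sums at most $1$, and $(P^2\Delta)_i=\theta(A^2)_{is}/D^2>1$ for every $i\in S$. Therefore $u:=Dx-\Delta-P\Delta$ satisfies
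\[
 u-Pu=Dx-Ax-\Delta+P^2\Delta\ge P^2\Delta-\one>0.
\]
Let $u_i$ be the smallest entry of $u$. If $u_i\le0$, then $(Pu)_i\ge u_i\sum_jP_{ij}\ge u_i$, a contradiction. Hence $Dx\ge u>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Set
\begin{equation}\label{eq:Dc}
 D:=(1+\delta_1)\beta p(m-1),\qquad c:=(1-\delta_1)(1-\delta_2)p^2(m-1),\qquad \theta^\dagger:=D^2/c.
\end{equation}
Then $\theta^\dagger<r\beta^2(m-1)\le a_1r\beta^2(k-1)$. Let $\eta:=a_1r\beta^2+1-2a_1$, so that $\Phi=(1+\eta/2)^{-1}$.

On the event of Lemma~\ref{lem:conc}, Proposition~\ref{prop:cover} applies to $S=K'$ in $G^w$. Thus $K'$ lies in both $C^\dagger(\theta^\dagger)$ and $K$. By~\eqref{eq:size} and $1-2a_1\le0$,
\begin{equation}\label{eq:error}
 |C^\dagger(\theta^\dagger)\triangle K|\le(\theta^\dagger-m)+(k-m)=\theta^\dagger+(1-2a_1)k<(k-1)\eta.
\end{equation}
This proves (a).

Condition~\eqref{eq:cond} says that its square root is at least $a_1\beta$. Squaring gives $\eta\le(1-\delta_3)p/\gamma$. If $C^*(\theta)\not\subseteq\{s\}$, then Proposition~\ref{prop:spill} and Lemma~\ref{lem:conc}(iii) give
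\[
 |C^*(\theta)\triangle K|>(1-\delta_3)q(n-k)=(1-\delta_3)(k-1)p/\gamma\ge(k-1)\eta.
\]
Otherwise $|C^*(\theta)\triangle K|\ge k-1$, which is at least $(k-1)\eta$ when $\Phi\ge2/3$. Comparing with~\eqref{eq:error} proves (b).
\end{proof}

\begin{remark}
If $q(n-k)\le k-1$, then~\eqref{eq:cond} forces $\eta<1$, so the condition $\Phi\ge2/3$ is automatic. For the usual F1 score, \eqref{eq:error} and $|C^\dagger(\theta^\dagger)\cap K|\ge a_1k$ give the lower bound $(1+\eta/(2a_1))^{-1}$.
\end{remark}

\subsection{Concentration results}

We use the Chernoff bounds~\cite[Chapter~4]{MU05}: for a binomial variable $Z$ and $0<\delta\le1$,
\[
 \mathbb P(Z\ge(1+\delta)M)\le e^{-\delta^2M/3}\ \text{ if }\mathbb EZ\le M,\qquad
 \mathbb P(Z\le(1-\delta)M)\le e^{-\delta^2M/2}\ \text{ if }\mathbb EZ\ge M.
\]

\begin{lemma}[Degrees and common neighbors]\label{lem:conc}
Under the hypotheses of Theorem~\ref{thm:formal}, with $D$ and $c$ as in~\eqref{eq:Dc}, the following hold with probability at least $1-k^{-\epsilon_1/6}-k^{-\epsilon_2}-k^{-\epsilon_3/3}$.
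\begin{enumerate}[label=\textup{(\roman*)},leftmargin=9mm,noitemsep]
\item Every node of $K'$ has degree at most $D$ in $G^w$.
\item Any two nodes of $K'$, distinct or not, have more than $c$ common neighbors in $K'$.
\item Every node of $K'$ has more than $(1-\delta_3)q(n-k)$ neighbors in $K^\setc$ in the graph $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $a_1\ge1/2$, we have $m-1\ge a_1(k-2)\ge(k-2)/2$.

(i) The degree is a sum of independent Bernoulli variables, to which the same Chernoff bounds apply. Its mean is
\[
 p(m-1)+(1-a_0)q(n-k)=p(m-1)+(\beta-1)pa_1(k-2)\le M:=\beta p(m-1),
\]
and $\delta_1^2M/3\ge(1+\epsilon_1/6)\log k$.

(ii) For distinct nodes the count is $\mathrm{Bin}(m-2,p^2)$. As $\delta_1(m-1)\ge\delta_1^2p(m-1)\ge3\log k>1$, its mean is at least $M:=(1-\delta_1)p^2(m-1)$. Moreover $\delta_2^2M/2\ge\frac14(\sqrt8+\epsilon_2)^2\log k\ge(2+\epsilon_2)\log k$. The bound for a pair $i\neq j$ implies the bound for the pair $i,i$.

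(iii) The count is binomial with mean $M:=q(n-k)$, and $\delta_3^2M/2\ge(1+\epsilon_3/3)\log k$.

A union bound over at most $k$ nodes in (i) and (iii), and at most $k^2$ pairs in (ii), finishes the proof.
\end{proof}

\section{Conclusion}

The guarantee for flow diffusion with noisy labels follows from comparing the diffusion with two steps of a random walk. The comparison also explains the factor $\beta^2$ in the bound, since each step keeps about a $1/\beta$ fraction of the mass inside $K'$. It extends to longer walks: if every entry of $A^t$ exceeds $c$, the vector $u=Dx-\sum_{j<t}P^j\Delta$ shows in the same way that mass $D^t/c$ suffices.

\appendix

\section{From the formal version to the simplified version}\label{sec:limit}

Take $(\epsilon_1,\epsilon_2,\epsilon_3)=(12,2,6)$, and let $\delta_1=\delta_2=\delta_3=\delta\to0$ slowly enough that Theorem~\ref{thm:formal} applies. The failure probability is at most $3/k^2$, and the hypotheses give $1/k\le\delta$ and $r=1+O(\delta)$. So $1/\Phi=\frac32-a_1+\frac12a_1r\beta^2$ is $1+O(\delta)$ times the bracket in~\eqref{eq:simple_bound}, which proves that bound. Outputs contained in $\{s\}$ score less than $2/3+1/k$. After adding $1/k$ to the error term in~\eqref{eq:simple_bound}, they are beaten whenever its right side is at least $2/3$.

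Take the error term in~\eqref{eq:simple_cond} to be $\xi:=\delta^{1/3}$. Apart from this term, the right sides of~\eqref{eq:simple_cond} and~\eqref{eq:cond} differ by $O(\delta(1+\gamma))$. Hence~\eqref{eq:simple_cond} implies~\eqref{eq:cond} when $\gamma\le\delta^{-1/2}$, and in particular when $\gamma$ is bounded.

It remains to consider~\eqref{eq:simple_cond} with $\gamma>\delta^{-1/2}$. Here the simplified comparison need not follow from the formal one, and~\cite{BFY24} gives no separate argument, so we supply one. Let $Q:=q(n-k)$. Apply the Chernoff bound with $M=(1-a_0+\delta)Q\le Q$ and relative deviation $\delta Q/M$. Except with probability $k^{-2}$, every node of $K'$ has at most $b:=(1-a_0+2\delta)Q$ neighbors outside $K'$ in $G^w$.

Suppose that diffusion over $G^w$ has $x_i=0$ for some $i\in K'$, and let $X:=\sum_{j\in K'}x_j$. By~\eqref{eq:super} we have $Ax\le\one+Dx$, so $(Ax)_i\le1$ and
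\[
 cX\le(A^2x)_i\le(A\one)_i+D(Ax)_i\le2D.
\]
Summing~\eqref{eq:kkt} over $K'$ gives $\theta\le m+bX\le m+2bD/c$. Thus the source mass $\theta^\dagger:=m+2bD/c+1$ covers $K'$. Since $D/c=(1+O(\sqrt\delta))/p$ and $\delta Q\ge2$,
\[
 |C^\dagger(\theta^\dagger)\triangle K|\le\theta^\dagger+k-2m\le(1-a_1)(k-1)+2\big(1-a_0+O(\sqrt\delta)\big)Q/p.
\]
The inequality of arithmetic and geometric means, applied in~\eqref{eq:simple_cond}, gives $2(1-a_0+\xi)\le p-(1-a_1)\gamma$. As $\gamma Q/p=k-1$, the error is at most $Q-2(\xi-O(\sqrt\delta))Q/p<(1-\delta)Q$ for large $k$. Finally, $Q\le\sqrt\delta(k-1)$. So the score is $1-o(1)$, and by Proposition~\ref{prop:spill} and Lemma~\ref{lem:conc}(iii) it exceeds the score of every output over $G$. The total failure probability is at most $4/k^2\le1/k$. \qed

\section{Discussion: Why the two corrections are needed}\label{sec:examples}

\subsection{The comparison can be a tie when $\Phi<2/3$}

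By~\eqref{eq:kkt} and~\eqref{eq:size}, the source mass $3/2$ gives the output $\{s\}$ over either graph. Suppose that~\eqref{eq:cond} holds and $\Phi<2/3$, that is, $\eta>1$. The proof of Theorem~\ref{thm:formal}(b) then shows that $\{s\}$ is the best output over $G$. So the choice $\theta^\dagger=3/2$ satisfies (a) and matches $\max_\theta\F(C^*(\theta))$. Consequently, \cite[Theorem~A.1]{BFY24} holds for all parameters if its final inequality is made non-strict.

Strictness can fail. Let $G$ be the complete graph on $n=6k$ nodes, so $p=q=1$, and let $a_1=1$ and $a_0=4/5$. Take all $\delta_i=0.01$ and all $\epsilon_i=1$. As $k\to\infty$ the hypotheses hold, $\beta\to2$, and eventually $\eta<3.2<(1-\delta_3)p/\gamma$, which gives~\eqref{eq:cond}. In $G^w$, every seed in $K$ has $k$ neighbors outside $K$. By Proposition~\ref{prop:spill}, every output over $G^w$ therefore makes at least $k-1$ errors, and none beats $C^*(3/2)=\{s\}$.

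\subsection{The term $(1-a_0)/\gamma$ cannot be halved}

Let $k$ be a large multiple of $6$, and take $n=2k$, $p=k^{-1/4}$, $q=2p/3$, $a_1=1$ and $a_0=5/6$. Let $K^\setc$ be a clique. Then $(1-a_0)/\gamma\to1/9$, and the bound printed in~\cite[Theorem~3.4]{BFY24} tends to $81/86$. We show that with probability $1-o(1)$, every output $C$ over $G^w$ from a seed in $K$ has $|C\triangle K|\ge k/6$. Its score is then at most $12/13<81/86$.

Let $W:=K^\setc\cap\tilde Y_1$, a clique of size $k/6$. By the Chernoff bounds, with probability $1-o(1)$, each node of $K$ has $(1+o(1))pk$ neighbors in $K$ and $(1+o(1))pk/9$ in $W$, and each node of $W$ has $o(k)$ neighbors in $K$. If $W\subseteq C$ we are done. Otherwise,~\eqref{eq:kkt} at a node of $W\setminus C$ gives $\sum_{j\in W}x_j\le1$. Put $X:=\sum_{j\in K}x_j$ and $z:=|C\cap K|$.

Summing~\eqref{eq:kkt} over $W$ gives $(1-o(1))pkX/9\le k/6+o(k)$, so $pkX\le\frac32k+o(k)$. At the seed, $z\le\theta\le1+\deg_{G^w}(s)\,x_s$, so $pkx_s\ge\frac9{10}z-o(k)$. Each $i\in C\cap K$, other than $s$ and its $o(k)$ neighbors, satisfies $\sum_{j\sim i,\,j\ne s}x_j\ge1$. Summing over these nodes yields
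\[
 z\le pk(X-x_s)+o(k)\le\tfrac32k-\tfrac9{10}z+o(k).
\]
Hence $z\le(15/19+o(1))k$, and $C$ misses more than $k/6$ nodes of $K$.

\end{document}
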